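\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rh}{\mathcal{R}_{h\Delta}}
\newcommand{\Tdis}{T_{h\Delta}}
\newcommand{\dH}{\operatorname{d}_H}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Error estimate for the minimum time function]{A Short Proof of the Baier--Le Error Estimate for the Minimum Time Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baier and Le approximate the minimum time function of a linear control system by interpolating between polytopes that approximate its reachable sets. Suppose that these sets expand strictly, that the polytopes have Hausdorff error at most $Ch^p$, and that the minimum time function has a non-decreasing modulus of continuity $\omega$ and is finite on the computational domain. Their main theorem then bounds the uniform error by $\omega(\Delta_\Gamma)+\omega(Ch^p)$, where $\Delta_\Gamma$ is the mesh size. We prove this bound by following one ray from each grid node. The argument needs neither Wills' theorem on boundaries of convex sets, nor the convexity of the exact reachable sets, nor their continuity in time. The finiteness assumption is tacit in the original statement, and we show that it cannot be omitted.
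\end{abstract}

\maketitle

\section{Introduction}

The sets of states that can be steered to a target up to a given time are the sublevel sets of the minimum time function $T$. For linear systems, reachable sets can be approximated by set-valued quadrature methods, see e.g.~\cite{BLem}. The function $T$ itself is more often computed from a Hamilton--Jacobi--Bellman equation; we refer to \cite{BCD,CL} for this approach.

Baier and Le \cite{BL1} recover $T$ from the sets. They compute polytopes close to the reachable sets at finitely many times, label the boundary of each polytope with its time, and interpolate linearly on a triangulation. Their main result \cite[Theorem~3.7]{BL1}, restated in \cite[Theorem~3.3]{BL3}, estimates the error of this procedure when the reachable sets expand strictly and $T$ has a modulus of continuity. Numerical experiments are reported in \cite{BL2}.

The essential point is to show that the labels are nearly correct. In \cite{BL1} this is deduced from two results. The first is the theorem of Wills \cite{Wil} that two nonempty, bounded, closed, convex sets have the same Hausdorff distance as their boundaries. The second is the identification of the boundary of a reachable set with a level set of $T$ \cite[Proposition~2.18]{BL1}. Its proof uses the convexity of the reachable sets, their continuity in time and the order cancellation law.

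In this article we bound the error of a label directly. The upper bound for $T$ is read off from the definition of the Hausdorff distance. For the lower bound we move along an outer normal of the polytope to the last point of the exact reachable set, and a single scalar product bounds the length of this move. Of the results just listed, only the easy inclusion in the level set identity remains, in the form~\eqref{eq:sandwich} below. The hypotheses and the bound are those of \cite{BL1}, where it is tacitly assumed that $T$ is finite on the computational domain.

The concluding average over the vertices of a simplex is taken from \cite{BL1}. Following a normal ray is a standard device of convex geometry, see e.g.~\cite{HJ}. Here it does the work of a one-sided case of Wills' theorem, and we claim no novelty for that geometric fact. The contribution is the resulting short proof, which quotes no lemma of \cite{BL1}. The other results of that paper, namely the estimate in terms of the time increment and the convergence of controls, are not treated.

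Section~2 fixes the control problem and the two properties of its reachable sets that we need. Section~3 describes the discrete function, proves the estimate and then discusses the finiteness assumption.

\section{Preliminaries}

We write $\scal{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\partial D$ and $\inter D$ for the boundary and interior of $D\subset\R^n$. For nonempty compact sets, the bound $\dH(D,E)\le\varepsilon$ on the \emph{Hausdorff distance} means that every point of either set is within distance $\varepsilon$ of a point of the other.

A convex polytope $P$, of any dimension, is a finite intersection of closed halfspaces. At a point $v\in\partial P$ one of the defining inequalities is active. Hence $P$ has an \emph{outer normal} at $v$, that is, a unit vector $l$ with
\begin{equation}\label{eq:normal}
  \scal{l}{q-v}\le 0\qquad\text{for all } q\in P.
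\end{equation}

Consider the system
\begin{equation}\label{eq:system}
  \dot y(t)=A(t)y(t)+B(t)u(t),\qquad u(t)\in U\quad\text{for a.e. } t\ge t_0,
\end{equation}
with measurable controls, a target $\cS\subset\R^n$ and a final time $t_f>t_0$. The \emph{reachable set} $\cR(t)$ consists of the initial values $y(t_0)$ of all solutions with $y(t)\in\cS$. We put
\[
  \cR:=\bigcup_{t\ge t_0}\cR(t),\qquad T(x):=\inf\{t\ge t_0\colon x\in\cR(t)\}.
\]
Thus the \emph{minimum time function} $T$ equals $t_0$ on $\cS$ and $+\infty$ outside $\cR$. The following are the standing hypotheses of \cite{BL1}.

\begin{Assumption}\label{ass}\mbox{}
\begin{enumerate}
\item[(i)] The matrix functions $A(\cdot)$ and $B(\cdot)$, of sizes $n\times n$ and $n\times m$, are locally integrable on $[t_0,\infty)$.
\item[(ii)] $U\subset\R^m$ is nonempty, compact and convex.
\item[(iii)] $\cS\subset\R^n$ is nonempty, compact and convex.
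\item[(iv)] $\cR(s)\subset\inter\cR(t)$ whenever $t_0\le s<t\le t_f$.
\end{enumerate}
\end{Assumption}

Conditions (i)--(iii) serve only to make $\cR(t)$ nonempty and compact, which is classical (cf.~\cite[Sec.~2.2]{LM}). Indeed, if $\Psi$ is the transition matrix of $\dot y=A(t)y$, then $\cR(t)$ is the image of the weak$^*$ compact set of pairs $(w,u)\in\cS\times L^\infty([t_0,t];U)$ under the weak$^*$ continuous map
\[
  (w,u)\mapsto\Psi(t_0,t)w-\int_{t_0}^t\Psi(t_0,s)B(s)u(s)\,ds.
\]

Condition (iv) enters only through the inclusions
\begin{equation}\label{eq:sandwich}
  \{T<t\}\subset\inter\cR(t),\qquad \cR(t)\subset\{T\le t\}\qquad(t_0\le t\le t_f).
\end{equation}
The first holds because $T(x)<t$ means that $x\in\cR(s)$ for some $s<t$. The second is immediate from the definition of $T$.

\section{Approximation of the minimum time function}

\subsection{The fully discrete function}

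Let $t_0<t_1<\dots<t_K=t_f$ be a time grid. From a set-valued method with step size $h$, \cite[Algorithm~3.4]{BL1} produces convex polytopes $\Rh(t_i)$, $i=0,\dots,K$, with $\Rh(t_0)\subset\cS$. Each is the convex hull of finitely many \emph{nodes}. These are supporting points of the polytope and hence lie on its boundary. The \emph{computational domain} is
\[
  \Omega:=\bigcup_{i=0}^K\Rh(t_i).
\]

The function $\Tdis$ is given the value $t_0$ on the target and the value $t_i$ on $\partial\Rh(t_i)$. The rest of $\Omega$ is covered by simplices with the nodes as vertices and with maximal diameter $\Delta_\Gamma$. There $\Tdis$ is the barycentric interpolant of the nodal values.

Consequently, at every $x\in\Omega$ either $\Tdis(x)=t_0=T(x)$, or
\begin{equation}\label{eq:interp}
  \Tdis(x)=\sum_\nu\lambda_\nu t_{i_\nu},\qquad
  x_\nu\in\partial\Rh(t_{i_\nu}),\qquad
  \norm{x-x_\nu}\le\Delta_\Gamma
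\end{equation}
for finitely many points $x_\nu$, indices $i_\nu$ and weights $\lambda_\nu\ge0$ with sum $1$. For $x\in\partial\Rh(t_i)$ take the single point $x$. In a simplex take its vertices and the barycentric coordinates of $x$. No other property of the construction will be used.

\subsection{The error estimate}

\begin{Theorem}[{Baier and Le \cite[Theorem~3.7]{BL1}}]\label{thm}
Let Assumptions~\ref{ass} hold, and let $\omega\colon[0,\infty)\to[0,\infty)$ be non-decreasing with
\begin{equation}\label{eq:modulus}
  |T(x)-T(y)|\le\omega(\norm{x-y})\qquad\text{for all } x,y\in\cR.
\end{equation}
Suppose that
\begin{equation}\label{eq:haus}
  \dH\big(\Rh(t_i),\cR(t_i)\big)\le Ch^p\qquad(i=0,\dots,K)
\end{equation}
and that $T$ is finite on $\Omega$, i.e.~$\Omega\subset\cR$. Then
\begin{equation}\label{eq:main}
  \sup_{x\in\Omega}|T(x)-\Tdis(x)|\le\omega(\Delta_\Gamma)+\omega(Ch^p).
\end{equation}
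\end{Theorem}

\begin{proof}
Put $\varepsilon:=Ch^p$. We claim that
\begin{equation}\label{eq:label}
  |T(v)-t_i|\le\omega(\varepsilon)\qquad\text{for all } v\in\partial\Rh(t_i),\ i=0,\dots,K.
\end{equation}
By \eqref{eq:haus}, some $y\in\cR(t_i)$ satisfies $\norm{v-y}\le\varepsilon$. Hence $T(v)\le T(y)+\omega(\varepsilon)\le t_i+\omega(\varepsilon)$.

For the lower bound we may assume $T(v)<t_i$, so that $v\in\cR(t_i)$ by \eqref{eq:sandwich}. Let $l$ be an outer normal of $\Rh(t_i)$ at $v$, and let $s\ge0$ be the largest number for which $z:=v+sl$ lies in the compact set $\cR(t_i)$. Then $z\notin\inter\cR(t_i)$, so $T(z)\ge t_i$ by \eqref{eq:sandwich}. By \eqref{eq:haus}, some $q\in\Rh(t_i)$ satisfies $\norm{z-q}\le\varepsilon$, and \eqref{eq:normal} gives
\[
  s=\scal{l}{z-v}\le\scal{l}{z-q}\le\varepsilon.
\]
Hence $T(v)\ge T(z)-\omega(\varepsilon)\ge t_i-\omega(\varepsilon)$, which proves \eqref{eq:label}.

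At a point $x\in\Omega$ the error is either zero or, by \eqref{eq:interp}, at most
\[
  \sum_\nu\lambda_\nu\big(|T(x)-T(x_\nu)|+|T(x_\nu)-t_{i_\nu}|\big)
  \le\omega(\Delta_\Gamma)+\omega(\varepsilon).\qedhere
\]
\end{proof}

\begin{Remark}
The proof uses only two properties of the sets $\cR(t_i)$: they are compact and they satisfy \eqref{eq:sandwich}. Given the other hypotheses of Theorem~\ref{thm}, it therefore applies unchanged to nonlinear systems whose reachable sets are compact and strictly expanding, convex or not. Wills' identity is not available in that setting. Removing a concentric open disc of radius $\delta<\frac12$ from the closed unit disc changes the set by $\delta$ in the Hausdorff distance, but changes its boundary by $1-\delta$. Note, however, that \eqref{eq:haus} still requires each $\cR(t_i)$ to be within $Ch^p$ of a convex set.
\end{Remark}

\begin{Remark}
The condition $\Omega\subset\cR$ is not listed in \cite[Theorem~3.7]{BL1}, but it is used there when \eqref{eq:modulus} is applied at points of $\Omega$. It is necessary for \eqref{eq:main}, since otherwise the left-hand side is infinite. By \eqref{eq:haus} it holds for small $h$ whenever $\cR(t_f)\subset\inter\cR$.

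It does not follow from the other hypotheses. Take $n=m=1$, $[t_0,t_f]=[0,1]$, $\cS=\{0\}$, $U=[-1,1]$ and $A=0$, with $B(t)=3(2t-1)^2$ for $t\le1$ and $B(t)=0$ for $t>1$. For $t\le1$ we get
\[
  \cR(t)=r(t)[-1,1],\qquad r(t)=\tfrac12\big(1+(2t-1)^3\big).
\]
So Assumptions~\ref{ass} hold, and $T(x)=r^{-1}(|x|)$ is uniformly continuous on $\cR=[-1,1]$. The set-valued trapezoidal rule yields $\Rh(t_i)=(r(t_i)+2t_ih^2)[-1,1]$. Thus \eqref{eq:haus} holds with $C=p=2$, although $\Omega=(1+2h^2)[-1,1]$ is not contained in $\cR$.
\end{Remark}

If $\Omega\not\subset\cR$, the same ray still controls the error at every point where $T$ is finite.

\begin{Proposition}
Let Assumptions~\ref{ass}, \eqref{eq:modulus} and \eqref{eq:haus} hold, with $\omega$ non-decreasing. Then
\[
  |T(x)-\Tdis(x)|\le\omega(\Delta_\Gamma+Ch^p)\qquad\text{for all } x\in\Omega\cap\cR.
\]
In particular, if $\omega$ is subadditive, as Lipschitz and H\"older moduli are, then the bound in \eqref{eq:main} holds on $\Omega\cap\cR$.
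\end{Proposition}

\begin{proof}
Put $\rho:=\Delta_\Gamma+Ch^p$. By \eqref{eq:interp} it suffices to show $|T(x)-t_i|\le\omega(\rho)$ when $\norm{x-v}\le\Delta_\Gamma$ for some $v\in\partial\Rh(t_i)$. A point of $\cR(t_i)$ lies within $\rho$ of $x$, so $T(x)\le t_i+\omega(\rho)$.

If $T(x)<t_i$, take an outer normal $l$ of $\Rh(t_i)$ at $v$, and let $z=x+sl$ be the last point of $\cR(t_i)$ on the ray from $x$ in direction $l$. Again $T(z)\ge t_i$. For $q\in\Rh(t_i)$ with $\norm{z-q}\le Ch^p$, inequality \eqref{eq:normal} gives
\[
  s=\scal{l}{z-x}\le\scal{l}{z-q}+\scal{l}{v-x}\le\rho.
\]
Hence $T(x)\ge t_i-\omega(\rho)$.
\end{proof}

\end{document}
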